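# Instance-Optimal Byzantine Consensus in Randomized Polynomial Time over Unknown Directed Broadcast Networks, with an Application to Zeroth-Order Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—Workers that train a model over a network must end with the same model, even if some of them are compromised. We consider a synchronous directed network of $n$ workers with at most $f$ Byzantine attackers, each of which sends the same message to all of its neighbors. We design a randomized consensus algorithm that knows $n$ and $f$ but not the network, and runs in $O(n^2f)$ rounds with polynomial communication and computation. On every network, each honest output is an honest input. The outputs also agree, with high probability, for every network and every placement of attackers on which any algorithm with this validity property can guarantee agreement. The earlier algorithms for the exact worst-case conditions need the topology and exponentially many rounds. The main idea is to measure the deviation that attackers accumulate by its rank rather than its norm. We also obtain a zeroth-order method for smooth, strongly convex learning that keeps all honest models identical on the same instances, with an error floor that has no dimension factor.**

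## I. Introduction

Many learning tasks are solved by workers that hold separate data and communicate only with their neighbors. Consensus methods such as decentralized ADMM drive these workers to a common model [2]. When gradients are unavailable, differences of function values can replace them [1], [3]. Such methods rely on each worker to relay information faithfully, so a compromised worker can affect the entire network.

Several defenses have been studied. Screening and clipping rules are inexpensive, but they require robustness or spectral conditions on the graph [4]–[6]. Other methods try to identify the attackers [7]. In particular, the robust ADMM of Li et al. [8] and the zeroth-order ADMM of Cao and Lai [1] sum the distances between neighboring models over time, and delete a link when this sum exceeds a threshold. This test requires no search over sets of attackers. However, its threshold is derived for attack-free runs, while under attack honest workers also relay the injected errors. This leaves open when the honest workers can be kept together, and at what cost.

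In the attack model of [1], an attacker sends one arbitrary vector to all of its neighbors. This is known as the local broadcast model. Sundaram and Hadjicostis showed that linear iterations tolerate $f$ such attackers on a known $(2f+1)$-connected graph [9]. Khan, Naqvi and Vaidya proved that exact consensus on an undirected graph is possible if and only if its connectivity is at least $\lfloor 3f/2\rfloor+1$ and its minimum degree is at least $2f$ [10]. Khan, Tseng and Vaidya found the exact condition for directed graphs [11]. The algorithms that attain these two conditions know the graph and enumerate all possible sets of attackers. An efficient algorithm was left open in [10]. Both conditions also concern the worst placement of attackers, so they give no guarantee on a network that has even one bad placement.

In this paper, we give one efficient algorithm for all directed networks and all placements. For synchronous local broadcast with at most $f$ attackers, the results are as follows.

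- We call a network with a given attacker set *splittable* if it satisfies an explicit cut condition. On a splittable instance, no valid algorithm can guarantee agreement, even if it knows the graph and has unlimited resources (Theorem 1).
- Our algorithm is always valid, and on every other instance it reaches agreement with probability at least $1-\delta$. It uses $O(n^2f)$ rounds and messages of $O(n^2\log(n/\delta))$ bits (Theorem 2). This is the sense in which it is instance-optimal. It covers every network that is feasible in [10] or [11], and every solvable placement on the remaining networks.
- On the same instances, a zeroth-order method for smooth, strongly convex losses keeps all honest iterates equal and converges linearly to a dimension-free error floor (Theorem 3).
- If up to $e$ of the attackers can send different messages to different neighbors, the consensus results extend at a cost of $n^{O(e)}$ (Theorem 4).

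The rank of a family of vectors does not grow when honest workers copy and mix them. Hence $f$ attackers can create rank at most $fT$ in $T$ rounds, however widely their messages spread. We use this in two tests. With fresh mixing coefficients, a large rank certifies that some honest worker holds a given value. With reused coefficients, the attackers' rank budget is never renewed, so they can imitate a leader's alarm only $O(f)$ times. An uncrossing argument shows that some honest leader's first real alarm reaches everyone. One such alarm is enough for consensus, even though the network may not support reliable broadcast.

Random linear mixing comes from network coding [12], where adversarial errors are also measured by dimension [13], [14]. Our outer loop follows phase-king and graded agreement protocols [15], [16], and charging disruptions to a finite budget is the idea behind dispute control [17]. Theorem 1 is a per-placement version of the simulation arguments in [10], [11], [18]. Learning through agreement appears in [19], and nearest-neighbor averaging in [20].

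## II. Model

The network is a directed graph $\mathcal G$ on $\mathcal V=\{1,\dots,n\}$ without self-loops. Let $\mathcal N_i$ be the set of in-neighbors of worker $i$. For $X\subseteq\mathcal V$, let

$$N(X)=\Big(\bigcup_{i\in X}\mathcal N_i\Big)\setminus X .$$

In each synchronous round, every worker broadcasts one message, which all of its out-neighbors receive together with the sender's index. A worker knows its own index, $n$, and a bound $f$ with $1\le f<n$. It has private random coins and no other knowledge of $\mathcal G$.

An unknown fixed set $\mathcal B$ of at most $f$ workers is Byzantine, and $\mathcal H=\mathcal V\setminus\mathcal B$ is the set of honest workers. The attackers may collude and have unlimited computing power. They know the graph, the inputs, and all messages and coins so far, including those of the current round. They cannot predict future coins. Until Section IV-E, an attacker's message is the same for all of its out-neighbors. A missing or malformed message is read as zero.

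In binary consensus, each honest worker has an input bit and must output a bit. An algorithm is *valid* on $\mathcal G$ if, for every attack by at most $f$ workers, each honest worker outputs the input of some honest worker. It reaches *agreement* if all honest outputs are equal.

**Definition 1.** *The instance $(\mathcal G,\mathcal B)$ is splittable if there are a partition $\mathcal B=\mathcal B_0\cup\mathcal B_1$, with empty parts allowed, and disjoint nonempty sets $X_0,X_1\subseteq\mathcal H$ such that*

$$|N(X_b)\setminus\mathcal B_b|\le f,\qquad b=0,1. \tag{1}$$

In the learning problem, honest worker $i$ can evaluate a loss $F_i:\mathbb R^d\to\mathbb R$, such as its empirical risk, but not its gradient. The goal is to approximate

$$\theta^*=\arg\min_{\theta\in\Theta}F(\theta),\qquad F=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}F_i .$$

The following assumptions are used only for this problem.

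**Assumption 1.** *$F$ is $\mu$-strongly convex. Each honest $F_i$ has an $M$-Lipschitz gradient, whose norm is at most $\Gamma$ on $\Theta$. The workers know $M$ and $\Gamma$.*

**Assumption 2.** *$\Theta$ is a known compact convex set of diameter at most $R$.*

The accuracy will depend on two quantities that the workers need not know. The first is the heterogeneity

$$\zeta=\max_{i\in\mathcal H,\ \theta\in\Theta}\|\nabla F_i(\theta)-\nabla F(\theta)\|.$$

For the second, call an honest worker $j$ *visible* to an honest worker $i$ if $j\in\mathcal N_i\cup\{i\}$, or if there are $f+1$ internally disjoint paths from $j$ to $i$ within $\mathcal H$. Let $h$ be the maximum, over $i\in\mathcal H$, of the number of honest workers not visible to $i$.

## III. Algorithm

Fix a prime field $\mathbb F_q$ and let $T=2n$. Both tests run for $T$ rounds, in which the workers exchange row vectors $z_i^\tau$ over $\mathbb F_q$, with $z_i^0=0$. A worker *mixes* by broadcasting

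$$z_i^\tau=\sum_{j\in\mathcal N_i}c_{ij}^\tau z_j^{\tau-1},\qquad \tau=1,\dots,T. \tag{2}$$

Let $Y_i$ be the matrix whose rows are the vectors $z_j^\tau$ for $j\in\mathcal N_i$ and $1\le\tau\le T$, in a fixed order.

The first test lets a worker certify that a bit is held by some honest worker.

**Algorithm 1: Certify$(a_i)$, for worker $i$**

1. Broadcast the bit $a_i$.
2. For each $b\in\{0,1\}$, in parallel, run $T$ rounds with vectors in $\mathbb F_q^{nT}$.
   - If $j\in\mathcal N_i$ announced $b$, take $z_j^\tau$ to be the unit vector indexed by $(j,\tau)$, whatever $j$ sends.
   - If $a_i\ne b$, mix by (2). Draw the coefficients of round $\tau$ independently and uniformly, after round $\tau-1$ has ended.
3. Return the set $C_i$ that contains $a_i$, and that also contains $1-a_i$ if $\operatorname{rank}Y_i>fT$ in the run for $1-a_i$.

The second test detects an alarm from a leader. Without an alarm or an attack, all of its messages are zero. Thus $Y_i$ records the deviation from a quiet run, and worker $i$ tracks the rank of these deviations over time.

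**Algorithm 2: Consensus, for worker $i$**

Initialize $v_i$ to the input bit. For each leader $x=1,\dots,n$, draw independent uniform coefficients $c_{ij}^\tau$, set $D_i^0=0$, and perform the following stages $k=1,\dots,2f$.

1. Compute $C_i=\text{Certify}(v_i)$ and then $C_i'=\text{Certify}(\mathbf 1[C_i=\{1\}])$. These calls use their own fresh coins. Set the grade
$$p_i=\mathbf 1[1\in C_i]+\mathbf 1[1\in C_i']+\mathbf 1[C_i'=\{1\}].$$
2. Run $T$ rounds with vectors in $\mathbb F_q^T$. If $p_x\le1$, the leader *raises the alarm* by sending the $\tau$th unit vector in round $\tau$. Otherwise it sends zeros. Every other worker mixes by (2), using the same coefficients in all $2f$ stages.
3. Let $Y_i^k$ be the matrix received in Step 2. Place these matrices side by side and compute the deviation statistic
$$D_i^k=\operatorname{rank}\,[\,Y_i^1\ \cdots\ Y_i^k\,]. \tag{3}$$
A worker $i\ne x$ *hears an alarm* if $D_i^k-D_i^{k-1}>n$. The leader hears one exactly when it raises one.
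4. Set $v_i=1$ if $p_i=3$, or if $p_i\in\{1,2\}$ and no alarm was heard. Otherwise set $v_i=0$.

After the last leader, output $v_i$.

Algorithm 2 also gives *scalar agreement* on integers in a known interval $[a,b]$. While $a<b$, the workers set $c=\lceil(a+b)/2\rceil$ and run consensus on whether their own value is at least $c$. They set $a=c$ if the result is 1, and $b=c-1$ otherwise. If all calls reach agreement, validity ensures that some honest value is always at least $a$ and some honest value is always at most $b$. The result therefore lies between the smallest and largest honest values.

Applying scalar agreement to each gradient coordinate can lose a factor that grows with $d$. To avoid this, let $\kappa=\lceil\log_2n\rceil$ and fix matrices $\Pi_1,\dots,\Pi_L\in\{\pm1\}^{\kappa\times d}$ with independent uniform entries. This table is drawn once, is given to all workers, and may be known to the attackers. Fix a precision $0<\eta\le\Gamma$. Rounding below is to the nearest multiple of $\eta/\sqrt d$ in each coordinate.

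**Algorithm 3: Zeroth-order learning, for worker $i$**

Start from a common $\theta^0\in\Theta$. For $k=0,\dots,K-1$, perform the following steps.

1. With $u=\eta/(M\sqrt d)$ and the standard basis $e_1,\dots,e_d$, round
$$\sum_{l=1}^d\frac{F_i(\theta^k+ue_l)-F_i(\theta^k-ue_l)}{2u}\,e_l$$
to obtain $g_i$. Broadcast this report as a bit string of fixed length.
2. For each worker $j$, each bit position and each $b\in\{0,1\}$, run Certify. Use input 1 exactly when $j\in\mathcal N_i\cup\{i\}$ and $j$ broadcast $b$ in that position. Accept $b$ for that position if $1\in C_i$. A report is *read* if a bit is accepted in every position.
3. Among the reports read from other workers, discard the $f$ farthest from $g_i$, or all of them if there are fewer. Average the rest together with $g_i$, and round the result to obtain $y_i$.
4. For each $l\le L$ and $s\in\{\pm1\}^\kappa$, run scalar agreement on $s^\top\Pi_ly_i$, in units of $\eta/\sqrt d$. Call the result $w_{l,s}$.
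5. Use a fixed deterministic linear programming method to find a minimizer $\hat g$ of
$$J(z)=\frac1{L\kappa}\sum_{l=1}^L\max_{s}\big|s^\top\Pi_lz-w_{l,s}\big|. \tag{4}$$
Set $\theta^{k+1}=\operatorname{Proj}_\Theta(\theta^k-\hat g/M)$.

## IV. Convergence Analysis

We first relate the rank of the received messages to paths in the network. We then determine when attackers can prevent agreement, and show that Algorithm 2 succeeds in all other cases. Finally, we treat Algorithm 3 and stronger attackers.

We use Menger's theorem in the following form. Let $t\notin S$, and suppose that $|N(X)|\ge r$ for every $X$ with $t\in X$ and $X\cap S=\emptyset$. Then there are $r$ vertex-disjoint paths from $S$ to $\mathcal N_t$. A path may consist of one vertex.

### A. Bound on the rank of received messages

**Lemma 1.** *Suppose that the vectors $z_j^\tau$ for $j\in S$ and $1\le\tau\le T$ are distinct unit vectors fixed in advance. Fix $r\ge1$ vertex-disjoint paths from $S$ to $\mathcal N_t$. Suppose that every vertex of these paths outside $S$ mixes with independent uniform coefficients, which are independent of all earlier rounds. Then, whatever the other workers send,*

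$$\Pr\{\operatorname{rank}Y_t>rT-n\}\ge1-2n^2/q .$$

*Proof.* Shorten the paths so that only their first vertices lie in $S$. For a path $(j_0,\dots,j_m)$ and each $s\in\{1,\dots,T-m\}$, create a token. It holds $z_{j_0}^s$ until round $s$, moves to $z_{j_a}^{s+a}$ in round $s+a$ for $a=1,\dots,m$, and then stays there. The paths have at most $n-r$ edges in total, so there are more than $rT-n$ tokens. Initially they hold distinct unit vectors. After round $T$ they hold rows of $Y_t$.

Condition on the history through round $\tau-1$, and suppose that the vectors held by the tokens are independent. Choose a nonzero maximal minor of their matrix. The tokens that move in round $\tau$ go to distinct workers, so there are at most $n$ of them. After the move, the same minor is a polynomial of degree at most $n$ in the new coefficients.

This polynomial is nonzero, because it keeps its previous value when each of these workers copies its predecessor on the path. By the Schwartz–Zippel lemma, it vanishes with probability at most $n/q$. A union bound over the $T=2n$ rounds completes the proof. ∎

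In a call of Certify, let $\mathcal V_b$ be the set of workers that announce $b$, and let $\mathcal B_b=\mathcal B\cap\mathcal V_b$.

**Lemma 2.** *Each call of Certify has the following properties.*

*(i) For every honest $i$, we have $a_i\in C_i\subseteq\{a_j:j\in\mathcal H\}$.*

*Moreover, conditional on the past, the following hold with probability at least $1-2n^3/q$.*

*(ii) If $t$ is honest and there are $f+1$ vertex-disjoint paths from $\mathcal V_b$ to $\mathcal N_t$ that avoid $\mathcal B_{1-b}$, then $b\in C_t$.*

*(iii) If $(\mathcal G,\mathcal B)$ is not splittable, then some bit belongs to $C_t$ for every honest $t$.*

*Proof.* (i) Suppose that no honest worker holds $b$. In the run for $b$, each attacker is assigned a single vector in each round. By induction on the round, every honest message lies in the span of these at most $fT$ vectors. Hence no honest worker certifies $b$.

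(ii) If $a_t=b$, there is nothing to prove. Otherwise apply Lemma 1 with $S=\mathcal V_b$. The path vertices outside $S$ are honest and mix. We obtain $\operatorname{rank}Y_t>(f+1)T-n>fT$. Take a union bound over $t$.

(iii) Call $b$ *blocked* if some nonempty $X\subseteq\mathcal H\cap\mathcal V_{1-b}$ satisfies $|N(X)\setminus\mathcal B_{1-b}|\le f$. If both bits were blocked, the instance would be splittable. Let $b$ be a bit that is not blocked, and let $t$ be an honest worker with $a_t=1-b$.

In the graph $\mathcal G-\mathcal B_{1-b}$, every set that contains $t$ and avoids $\mathcal V_b$ is a subset of $\mathcal H\cap\mathcal V_{1-b}$. It therefore has at least $f+1$ in-neighbors in that graph. Menger's theorem gives the paths required in (ii). ∎

The attackers' announcements are useful here. An attacker that obstructs one value must announce the other, and it then counts as a source of that other value.

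### B. Impact of Byzantine attackers

**Theorem 1.** *Let $(\mathcal G,\mathcal B)$ be splittable. Consider any algorithm, possibly randomized and designed for $\mathcal G$, that is valid with probability at least $1-\delta$ for every input and every attack by at most $f$ workers. Then there are inputs and an attack by $\mathcal B$ under which two honest workers disagree with probability at least $1-2\delta$.*

*Proof.* Take the sets in Definition 1, and put $Z_b=N(X_b)\setminus\mathcal B_b$. Give input $b$ to the workers in $X_b$, and arbitrary inputs to the other honest workers.

For each $b$, the attackers simulate an honest *$b$-copy*, with input $b$ and independent coins, of every worker outside $X_b\cup Z_b$. A $b$-copy receives the real broadcasts of its in-neighbors in $X_b\cup Z_b$, and the broadcasts of the $b$-copies of its other in-neighbors. Each attacker in $\mathcal B_b$ has a $b$-copy and broadcasts what that copy sends. These rules define the execution round by round.

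Now consider the real workers in $X_b$ together with all $b$-copies. Since $N(X_b)\subseteq Z_b\cup\mathcal B_b$, they are the honest workers of an execution on $\mathcal G$ with attacker set $Z_b$. In that execution, the workers of $Z_b$ produce their broadcasts by simulating the rest of the system. We have $|Z_b|\le f$, and all honest inputs equal $b$. Hence the workers in $X_b$ output $b$ with probability at least $1-\delta$. A union bound over $b$ proves the claim. ∎

The construction applies to inputs of any kind. For example, give $X_b$ and the $b$-copies the loss $\frac\mu2\|\theta-\theta_b\|^2$, where $\theta_0,\theta_1\in\Theta$. Any learning algorithm that is $\varepsilon$-accurate whenever the honest losses coincide can then be forced to output models at distance at least $\|\theta_0-\theta_1\|-2\varepsilon$.

### C. Convergence analysis of the consensus algorithm

The attackers know the reused coefficients, so they may be able to cancel an honest leader's alarm. We first find a leader for which this is impossible. For honest $t$, define

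$$\rho_t=\min\{|N(X)|:t\in X\subseteq\mathcal H\}. \tag{5}$$

**Lemma 3.** *If $(\mathcal G,\mathcal B)$ is not splittable, then some honest worker $x$ belongs to every minimizer in (5), for every honest $t$.*

*Proof.* Call $X$ *tight* if it is a minimizer for some $t$. A tight set satisfies $|N(X)|\le|N(X')|$ whenever $X\subseteq X'\subseteq\mathcal H$. In particular, $|N(X)|\le|N(\mathcal H)|\le f$.

Let $X$ be tight, and let $W\subseteq\mathcal H$ be nonempty with $|N(W)|\le f$. If $X$ and $W$ were disjoint, they would satisfy (1) for any partition of $\mathcal B$. Thus $X\cap W\ne\emptyset$.

The function $|N(X)|=|X\cup N(X)|-|X|$ is a coverage function minus a modular function, so it is submodular. Therefore

$$|N(X\cap W)|\le|N(W)|+|N(X)|-|N(X\cup W)|\le|N(W)|\le f .$$

Start with $W=\mathcal H$ and intersect it with the tight sets one at a time. The set remains nonempty, and any element of the final intersection can serve as $x$. ∎

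**Lemma 4.** *Let $x$ be as in Lemma 3. With probability at least $1-2n^3/q$ over the coefficients drawn for leader $x$, the following hold for every attack.*

*(i) The first time that $x$ raises the alarm, every honest worker hears it.*

*(ii) Before that time, or in all $2f$ stages if $x$ never raises it, there are at most $2f-1$ stages in which some honest worker hears an alarm.*

*Proof.* Let $\sigma_k\in\{0,1\}$ indicate whether $x$ raises the alarm in stage $k$. Let $E^k$ be the $|\mathcal B|T\times T$ matrix of the attackers' messages in Step 2 of that stage. By linearity, every honest $t\ne x$ receives

$$Y_t^k=\sigma_kA_t+P_tE^k. \tag{6}$$

The matrices $A_t$ and $P_t$ depend only on the instance and the honest coefficients, so they are the same in every stage.

The matrix $P_t$ is what $t$ would receive if $x$ sent zeros and the attackers sent distinct unit vectors. Let $X$ be a minimizer in (5). By induction on the round, every vector sent from $X$ in that experiment is a combination of the vectors sent from $N(X)$. Since $\mathcal N_t\subseteq X\cup N(X)$,

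$$\operatorname{rank}P_t\le\rho_tT. \tag{7}$$

Similarly, $[A_t\ P_t]$ is what $t$ would receive if all workers in $S=\mathcal B\cup\{x\}$ sent distinct unit vectors. By Lemma 3, a set that contains $t$ and avoids $S$ is not a minimizer in (5), so it has at least $\rho_t+1$ in-neighbors. Menger's theorem gives $\rho_t+1$ disjoint paths from $S$ to $\mathcal N_t$.

In this experiment no message depends on the coefficients of later rounds, so Lemma 1 applies. Together with (7) and a union bound, it shows that with the stated probability,

$$\operatorname{rank}[A_t\ P_t]-\operatorname{rank}P_t>T-n=n\quad\text{for all honest }t\ne x. \tag{8}$$

(i) Let $k$ be the first stage with $\sigma_k=1$. All earlier columns in (3) lie in the column space of $P_t$. Hence $D_t^k-D_t^{k-1}$ is at least the rank of $Y_t^k$ modulo that space. By (6), this rank equals the left side of (8), whatever $E^k$ is.

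(ii) Let $\Delta^k=\operatorname{rank}[E^1\ \cdots\ E^k]$, with $\Delta^0=0$. If $\sigma_1=\dots=\sigma_k=0$, the matrix in (3) equals $P_t[E^1\ \cdots\ E^k]$. Consequently,

$$D_t^k-D_t^{k-1}\le\Delta^k-\Delta^{k-1}.$$

Thus a false alarm at any honest worker increases the same quantity $\Delta$ by more than $n$. Since $\Delta^k\le|\mathcal B|T\le2nf$, this happens fewer than $2f$ times. ∎

Part (ii) bounds the accumulated deviation while the attack is in progress. It counts false alarms over the whole network, and it does not require any worker to identify an attacker.

**Theorem 2.** *Let $\delta\in(0,1)$, and let $q$ be a prime with $10n^5/\delta\le q=O(n^5/\delta)$. On every directed network with at most $f$ locally broadcasting attackers, Algorithm 2 is valid with probability one. If $(\mathcal G,\mathcal B)$ is not splittable, it reaches agreement with probability at least $1-\delta$. It uses $2nf(6n+2)$ rounds, messages of $O(n^2\log(n/\delta))$ bits, and computation polynomial in $n$ and $\log(1/\delta)$.*

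*Proof.* Suppose that all honest workers enter a stage with the same bit $b$. By Lemma 2(i), all honest grades equal $3b$, so Step 4 preserves $b$. This holds for all coins and all leaders. It proves validity, and it shows that agreement persists once it is reached.

Now suppose that the instance is not splittable. There are $4nf$ calls of Certify. With probability at least

$$1-(4nf+1)\,2n^3/q\ge1-\delta,$$

the conclusions of Lemma 2 hold in every call and those of Lemma 4 hold for $x$. We work on this event.

In every stage, the honest grades differ by at most one. Indeed, if $0$ belongs to every honest $C_i$, then all honest inputs to the second call are 0, and all grades lie in $\{0,1\}$. Otherwise $1$ belongs to every honest $C_i$. The grades then lie in $\{1,2\}$ if $0$ belongs to every honest $C_i'$, and in $\{2,3\}$ if $1$ does.

Consider the $2f$ stages of leader $x$.

- Suppose that $x$ raises the alarm, and take the first stage in which it does. Then $p_x\le1$, so every honest grade is at most 2. By Lemma 4(i), every honest worker hears the alarm and sets $v_i=0$.
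- Suppose that $x$ never raises it. By Lemma 4(ii), there is a stage in which no honest worker hears an alarm. In that stage $p_x\ge2$, so every honest grade is at least 1. Every honest worker sets $v_i=1$.

In either case agreement is reached and persists.

There are $2nf$ stages, each of $2(T+1)+T$ rounds. A message has at most $2nT$ field elements. The local computations are linear combinations and ranks of matrices of polynomial size. ∎

Theorems 1 and 2 match on every pair $(\mathcal G,\mathcal B)$. The guarantee also applies to parts of a network, such as the pieces into which attackers may break it.

**Corollary 1.** *Allow any number of locally broadcasting attackers. Let $W$ be a nonempty set of honest workers with $|N(W)|\le f$. Under Algorithm 2, each worker in $W$ outputs the input of some worker in $W$. If the graph induced on $W\cup N(W)$, with attacker set $N(W)$, is not splittable, then the workers in $W$ agree with probability at least $1-\delta$.*

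*Proof.* The rest of the network affects $W$ only through the broadcasts of $N(W)$, which we regard as attacks. The preceding proofs use $n$ only as an upper bound on the number and indices of the workers. Hence they apply to the induced instance. ∎

### D. Convergence analysis of the zeroth-order method

We first show that Steps 4 and 5 of Algorithm 3 lose only a constant factor.

**Lemma 5.** *There is $L=O(n^2d\,(d\log(nd)+\log(1/\delta)))$ such that, with probability at least $1-\delta/2$, the table has the following property. For all $g\in\mathbb R^d$ and $r\ge0$, all vectors $y_i$, $i\in\mathcal H$, within distance $r$ of $g$, and all numbers $w_{l,s}$ between $\min_is^\top\Pi_ly_i$ and $\max_is^\top\Pi_ly_i$, every minimizer of (4) satisfies $\|\hat g-g\|\le12r$.*

*Proof.* Put $\phi_l(z)=\|\Pi_lz\|_1/\kappa=\max_ss^\top\Pi_lz/\kappa$, and let $\|z\|=1$. Each entry of $\Pi_lz$ has second moment 1 and fourth moment at most 3. Hölder's inequality gives $\mathbb E\phi_l(z)\ge1/\sqrt3$.

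Hoeffding's inequality and a union bound over $s$ give $\Pr\{\phi_l(z)>a\}\le2^\kappa\exp(-\kappa a^2/2)$. Integrating over $a\ge2$,

$$\mathbb E(\phi_l(z)-2)_+\le\frac{2^\kappa\exp(-2\kappa)}{2\kappa}\le\frac1{2n}.$$

On the unit sphere, both $\phi_l$ and $(\phi_l-2)_+$ are $\sqrt d$-Lipschitz and take values in $[0,\sqrt d]$. Take a net of mesh $1/(40n\sqrt d)$ with at most $(120n\sqrt d)^d$ points. For the stated $L$, Hoeffding's inequality shows that, with probability at least $1-\delta/2$, both empirical means are within $1/(40n)$ of their expectations at every net point. By the Lipschitz bound and homogeneity, for all $z\in\mathbb R^d$,

$$\frac1L\sum_l\phi_l(z)\ge\frac{\|z\|}2,\qquad \frac1L\sum_l\big(\phi_l(z)-2\|z\|\big)_+\le\frac{\|z\|}n. \tag{9}$$

The condition on $w_{l,s}$ and the second inequality give

$$J(g)\le\frac1L\sum_l\max_i\phi_l(y_i-g)\le2r+\sum_i\frac1L\sum_l\big(\phi_l(y_i-g)-2\|y_i-g\|\big)_+\le3r .$$

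The first inequality in (9) and the triangle inequality now give $\frac12\|\hat g-g\|\le J(\hat g)+J(g)\le6r$. ∎

Since (9) holds for all vectors at once, attackers gain nothing by adapting to the table.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that there are at most $f$ locally broadcasting attackers. Suppose also that either $(\mathcal G,\mathcal B)$ is not splittable or all honest losses coincide. For a suitable $q$, with probability at least $1-\delta$, all honest workers in Algorithm 3 hold the same $\theta^k$ for every $k\le K$, and*

$$\|\theta^k-\theta^*\|\le\Big(1-\frac\mu M\Big)^kR+\frac{12\lambda\zeta+90\eta}{\mu},\qquad \lambda=\min\Big\{3,\frac{6(h+2f)}n\Big\}. \tag{10}$$

*In each iteration, a worker makes $2d$ loss evaluations and one projection. Its remaining computation and communication are polynomial in $n$, $d$, $\log(\Gamma/\eta)$ and $\log(K/\delta)$.*

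*Proof.* First suppose that the instance is not splittable. Each iteration makes polynomially many calls of Algorithms 1 and 2. Choose $q$ so that their total failure probability is at most $\delta/2$. We work on the event that none of them fails and that (9) holds. We argue by induction, assuming that $\theta^k$ is common.

The central difference has error at most $Mu/2$ per coordinate. Including rounding, $\|g_i-\nabla F_i(\theta^k)\|\le\eta$. Let $\bar g$ be the mean of the honest reports, and let $\zeta'=\max_{i\in\mathcal H}\|g_i-\bar g\|$. Then

$$\|\bar g-\nabla F(\theta^k)\|\le\eta,\qquad\zeta'\le\zeta+2\eta.$$

By Lemma 2(i), every report that honest $i$ reads is the one that its sender broadcast. Worker $i$ also reads every worker $j$ visible to it. This is immediate for $j\in\mathcal N_i\cup\{i\}$. Otherwise, apply Lemma 2(ii) to the $f+1$ paths from $j$ to $i$ with their endpoints removed.

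Let $I$ index the reports that $i$ averages. Each is within $2\zeta'$ of $g_i$. Otherwise that report and the $f$ discarded ones would come from $f+1$ attackers. Thus each is within $3\zeta'$ of $\bar g$, and so is their mean.

Moreover, $|\mathcal H\setminus I|\le h+f$ and $|I|\ge n-h-2f$. The honest deviations from $\bar g$ sum to zero, so

$$\Big\|\sum_{j\in I}(g_j-\bar g)\Big\|\le|\mathcal H\setminus I|\,\zeta'+3|I\cap\mathcal B|\,\zeta'\le(h+4f)\zeta'.$$

If $h+2f<n/2$, the mean is therefore within $2(h+4f)\zeta'/n\le\lambda\zeta'$ of $\bar g$. Otherwise $\lambda=3$, and the bound $\lambda\zeta'$ has already been shown. After rounding,

$$\|y_i-\nabla F(\theta^k)\|\le\lambda\zeta'+\tfrac32\eta\le\lambda\zeta+\tfrac{15}2\eta .$$

We also have $\|y_i\|=O(\Gamma)$, so Step 4 uses a known integer range of size $O(\kappa d\,\Gamma/\eta)$. All honest workers obtain the same numbers $w_{l,s}$, and hence the same $\hat g$ and $\theta^{k+1}$. Lemma 5 gives

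$$\|\hat g-\nabla F(\theta^k)\|\le12\lambda\zeta+90\eta.$$

The exact projected gradient map fixes $\theta^*$ and contracts distances by the factor $1-\mu/M$. Hence

$$\|\theta^{k+1}-\theta^*\|\le(1-\mu/M)\|\theta^k-\theta^*\|+(12\lambda\zeta+90\eta)/M,$$

and summing this recursion gives (10).

Finally, suppose that the honest losses coincide. At a common iterate we have $\zeta'=0$, so $y_i=g_i$ regardless of which reports are read. Every consensus call then has unanimous honest inputs, and validity alone gives agreement. On the event (9), the same recursion applies on any network. ∎

When $h=O(f)$, the heterogeneity term in (10) is $O(f\zeta/(n\mu))$. This order is necessary even on a complete graph. To see this, let $f$ workers run the protocol with loss $\frac\mu2\|\theta-(\zeta/\mu)e_1\|^2$ and the others with loss $\frac\mu2\|\theta\|^2$, where $\Theta$ contains both centers. No algorithm can tell whether the first group is honest. Both cases have heterogeneity at most $\zeta$, and their minimizers are $f\zeta/(n\mu)$ apart. We do not claim that the dependence on $h$ is optimal.

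### E. Attackers that send different messages to different neighbors

Now let an unknown set $Q\subseteq\mathcal B$ of at most $e$ attackers send a separate message to each out-neighbor, where $e\le f$ is known. This is the hybrid model of [10], here on directed graphs. Call the instance splittable if $(\mathcal G-Q,\mathcal B\setminus Q)$ satisfies Definition 1 with the same bound $f$.

**Theorem 4.** *Theorem 1 holds in the hybrid model. Theorem 2 holds for a modification of Algorithm 2, with a larger field and with its costs multiplied by $n^{O(e)}$.*

*Proof.* In the proof of Theorem 1, use $Z_b=N(X_b)\setminus(\mathcal B_b\cup Q)$. Each worker in $Q$ now has both copies. It sends the message of its 1-copy to $X_1$, and that of its 0-copy to all other real workers. The rest of the argument is unchanged.

For the algorithm, repeat Step 2 of Certify in parallel for every set $Q'$ with $|Q'|\le e$, treating all vectors from $Q'$ as zero. A worker certifies the opposite bit only if the rank exceeds $(f-|Q'|)T$ for every $Q'$.

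Lemma 2(i) follows from the run with $Q'=Q$. For Lemma 2(iii), its proof applied to $\mathcal G-Q$ gives $f+1$ disjoint paths for each relevant worker. At least $f+1-|Q'|$ of them avoid $Q'$. The proof of Lemma 1 places no restriction on messages from workers off these paths, so every run passes its test with high probability.

Next, let the outer loop range over all pairs $(Q',x)$, treating vectors from $Q'$ as zero in the alarm test. For $Q'=Q$, Lemmas 3 and 4 apply to $\mathcal G-Q$. The proof of Theorem 2 now applies. There are at most $(n+1)^e$ sets $Q'$, and multiplying the lower bound on $q$ by $(n+1)^{2e}$ covers the additional failure events. ∎

## V. Examples

### A. Networks that tolerate every placement

Suppose that some algorithm solves exact consensus on $\mathcal G$ against every set of at most $f$ locally broadcasting attackers. By Theorem 1, no placement is splittable. Hence Algorithm 2 also solves consensus on $\mathcal G$, with failure probability at most $\delta$. This gives a randomized answer to the efficiency question of [10]. It equally covers every feasible directed graph of [11], and it does not require the graph to be known.

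### B. Networks below the worst-case threshold

Suppose that $|\mathcal H|>2f$ and that the honest subgraph remains strongly connected after any $f$ vertices are deleted. If a nonempty $X\subseteq\mathcal H$ has at most $f$ honest in-neighbors, then deleting them must leave only $X$. Thus $|X|\ge|\mathcal H|-f>|\mathcal H|/2$. Two such sets intersect, so the instance is not splittable. Menger's theorem also gives $h=0$.

For a concrete case, let $f\ge2$ and take two undirected cliques, each with at least $2f+1$ workers. Join every clique vertex to each of $\lfloor3f/2\rfloor$ further workers. This graph fails the condition of [10].

If all $f$ attackers lie among the further workers, dividing them evenly gives (1), with the two cliques as $X_0$ and $X_1$. No valid algorithm can then guarantee agreement. If the attackers instead lie anywhere in the cliques, the preceding condition holds. Algorithm 2 then reaches agreement with high probability, and Algorithm 3 has heterogeneity error $O(f\zeta/(n\mu))$. The workers need not know which case they face.

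## VI. Conclusion

For synchronous local broadcast networks with a known bound on the number of attackers, we have determined the instances on which a valid algorithm can guarantee agreement. One randomized polynomial-time algorithm succeeds on all of them without knowing the topology. It also supports zeroth-order learning of smooth, strongly convex losses with identical honest models.

The results are theoretical, and the communication cost is much larger than that of an ADMM iteration. We do not know whether the same instance-wise guarantee can be achieved in polynomial time without randomness, or when every attacker can send different messages to different neighbors.
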